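\documentclass[aip,reprint]{revtex4-1}
\usepackage{amssymb}
\usepackage{amsmath}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\ramp}{ramp}
\newcommand{\Rrms}{R_{\mathrm{rms}}}
\newcommand{\av}[1]{\langle #1\rangle_T}
\newtheorem{result}{Result}

\begin{document}

\title{Square-root law for adversarial synchronization control below the critical coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
How much synchronization can be sustained in a Kuramoto population by shifting each phase by at most $\epsilon$ at regular intervals? Below the critical coupling, the existing theory of the gradient-sign attack predicts an order parameter proportional to $\epsilon$. We prove that the optimum is of order $\sqrt{\epsilon}$. The setting is all-to-all coupling of fixed positive subcritical strength, Lorentzian or Gaussian frequencies, a fixed kick interval, small $\epsilon$, and a finite population that is sufficiently large depending on $\epsilon$. Starting from random phases, an attacker who knows the phases and frequencies can hold the order parameter at $c\sqrt{\epsilon}+O(\epsilon)$ at every instant after a transient, by sweeping the collective frequency. No attack exceeds $C\sqrt{\epsilon}$ in long-time root mean square. In the same sense, the gradient-sign attack stays below $\epsilon^{3/5}$ up to a logarithmic factor, and any attack that settles into a steady state stays below $C\epsilon\log(1/\epsilon)$. The proofs pair forward and backward solutions of the Ott--Antonsen equation, without assuming that the population lies on the Ott--Antonsen manifold. The results extend to the degree-weighted order parameter of annealed networks with bounded degrees.
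\end{abstract}

\maketitle

\begin{quotation}
Oscillators that are too weakly coupled to synchronize can be given some order by small repeated nudges. The obvious strategy is to push each oscillator toward the average phase, which gives the best immediate gain. We show that in a large population, and for small nudges, this strategy wastes most of its effort. It is better to prepare each group of oscillators long in advance, so that groups of different frequencies fall into step one after another. The population then emits a signal of nearly constant strength and gliding pitch. Its strength scales as the square root of the nudge size, and no strategy achieves a better scaling in the long run.
\end{quotation}

\section{Introduction}

The Kuramoto model is a standard testing ground for the control of collective rhythms by weak inputs. Nagahama, Miyazato and Takemoto~\cite{nagahama} adapted the fast gradient sign attack of machine learning to it. At regular intervals, every phase is moved by $\epsilon$ in the direction that increases the order parameter $R$. Takemoto~\cite{takemoto} analyzed this rule by assuming that the phase distribution has the Ott--Antonsen (OA) form~\cite{oa} before each kick. Below the critical coupling, the resulting hybrid map has a fixed point with $R$ proportional to $\epsilon$ for small $\epsilon$, and it agrees well with simulations.

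That analysis concerns one attack. The vulnerability of the system is set by the strongest attack with the same budget, which to our knowledge has not been determined. O'Keeffe~\cite{okeeffe} found numerically that greedy control can be beaten by $10$--$14\%$ in the time needed to synchronize identical oscillators, and left control below the locking threshold open. On the side of upper bounds, Dietert~\cite{dietert} proved global damping of $R$ below the critical coupling for Lorentzian and Gaussian frequencies, in the unperturbed continuum model. Local damping was proved there and in Ref.~\onlinecite{fgg}. These theorems do not cover persistent kicks. The difficulty is that an incoherent population stores perturbations and can release them later as echoes~\cite{echo}.

In this paper, we determine the order of the optimum at every fixed positive subcritical coupling. We construct an attack that turns stored perturbations into a continuous echo of size $\sqrt\epsilon$, and we prove a matching bound for all attacks. We then show that the gradient rule, and every attack that reaches a steady state, falls short by a factor that diverges as $\epsilon\to0$. These statements concern the exact finite system over infinite time. We treat all-to-all coupling first and annealed networks afterward.

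\section{Model}
\label{sec:model}

Between kicks, the $N$ phases obey
\begin{equation}
\dot\theta_j=\omega_j+K\im(Ze^{-i\theta_j}),\quad
Z=Re^{i\psi}=\frac1N\sum_{j}e^{i\theta_j},
\label{eq:model}
\end{equation}
with $K>0$. The frequencies have density $g$, the initial phases are uniform, and all are drawn independently. We assume that $g$ attains its maximum at $0$ and extends holomorphically to a strip $|\im\zeta|<2\sigma$, on which $|g(\zeta)|\le C/(1+|\zeta|^2)$. Centered Lorentzian and Gaussian densities qualify. We put
\begin{equation}
K_c=\frac{2}{\pi g(0)},\qquad \kappa=\frac{K}{K_c}.
\end{equation}
For even unimodal $g$, this is the usual critical coupling.

An \textit{attack} is any sequence of kicks
\begin{equation}
\theta_j\leftarrow\theta_j+u_{j,n},\qquad |u_{j,n}|\le\epsilon,
\end{equation}
at the times $n\tau$, $n\ge1$. It may use full knowledge of the system. Phases are taken to be right-continuous. The \textit{gradient rule} of Refs.~\onlinecite{nagahama,takemoto} is
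\begin{equation}
u_{j,n}=\epsilon\,\sgn[\sin(\psi_n-\theta_j)],
\label{eq:gradient}
\end{equation}
where $\theta_j$ and the mean phase $\psi_n$ are evaluated just before the kick.

We write $\av{\cdot}$ for the time average over $[0,T]$, and set
\begin{equation}
R_T=\av{R^2}^{1/2},\qquad \Rrms=\limsup_{T\to\infty}R_T .
\end{equation}
Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $g$, $K$ and $\tau$. Throughout, $\epsilon>0$ is smaller than such a constant. The phrase \textit{for large $N$} means that, for each given $\epsilon$, the claim holds almost surely for all sufficiently large $N$. The required $N$ never depends on the time horizon or, in upper bounds, on the attack.

\section{Forward and backward Ott--Antonsen solutions}
\label{sec:tools}

Let $F(t)$ be a piecewise continuous field with $|F|\le K$. The OA equation at complex frequency $\zeta$ is
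\begin{equation}
\dot m=i\zeta m+\tfrac12\,(F-\bar Fm^2).
\label{eq:riccati}
\end{equation}
For real $\zeta=\omega$, its flow consists of M\"obius automorphisms of the unit disk, which are hyperbolic isometries~\cite{mms,cem}. On the unit circle it reduces to $\dot\theta=\omega+\im(Fe^{-i\theta})$.

For $\im\zeta>0$, let $\alpha(\zeta,t)$ be the \textit{forward} solution, with $\alpha(\zeta,0)=0$. For $\im\zeta<0$, let $\beta(\zeta,t)$ be the \textit{backward} solution, with $\beta(\zeta,T)=0$. Both are auxiliary functions, and we make no ansatz for the actual phases. Given $\eta>0$, we abbreviate $\alpha=\alpha(\omega+i\eta,t)$ and $\beta=\beta(\omega-i\eta,t)$. We need three facts.

First, both solutions remain in the disk and are holomorphic in $\zeta$. With $y(m)=|m|^2/(1-|m|^2)$, each of $m=\alpha,\beta$ satisfies (Appendix~\ref{app:sum})
\begin{equation}
y(m)\le\frac{K}{2\eta},\qquad
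\eta\int\av{y(m)}\,d\omega\le\frac\pi4\av{|F|^2}.
\label{eq:sum}
\end{equation}
This sum rule is a form of the classical trace identity for the Zakharov--Shabat system~\cite{ft}. The use of such solutions at complex frequency to control growth rates comes from Kotani theory~\cite{kotani}.

Second, the solutions are stable. Let $\tilde m(t)$ be locally Lipschitz with $|\tilde m|\le r_0<1$. Let $r$ be its residual, that is, the left side of Eq.~\eqref{eq:riccati} minus the right side, at $\zeta=\omega+i\eta$. Then (Appendix~\ref{app:geometry})
\begin{align}
|\alpha-\tilde m|(t)\le{}& C_0e^{-c_0\eta t}|\tilde m(0)|\nonumber\\
&+C_0\int_0^te^{-c_0\eta(t-s)}|r(s)|\,ds,
\label{eq:stable}
\end{align}
where $c_0$ and $C_0$ depend only on $r_0$. The same holds for $\beta$, with time running backward from $T$.

Third, the solutions limit how well a perturbed oscillator can stay aligned with $F$. Define
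\begin{equation}
Y=1+y(\alpha)+y(\beta),\qquad
D=\re\frac{1+\alpha\bar\beta}{1-\alpha\bar\beta}.
\end{equation}
Then $0<D\le Y$. If $\dot\theta=\omega+\im(Fe^{-i\theta})+v(t)$ with $v$ bounded, there are Lipschitz functions $V_1(t)$ and $V_2(t)$, bounded in terms of $K/\eta$ alone, such that almost everywhere (Appendix~\ref{app:geometry})
\begin{align}
\re(Fe^{-i\theta})+\dot V_1&\le 2(\eta+|v|)\,[\,y(\alpha)+|\alpha|\,],
\label{eq:one}\\
\re(Fe^{-i\theta})+\dot V_2&\le \eta Y+|v|\sqrt{YD}.
\label{eq:two}
\end{align}

The product $\alpha\bar\beta$ is holomorphic in $\omega+i\eta$, so $D$ is harmonic. By the Herglotz representation, every nonnegative harmonic function $U$ on the upper half-plane satisfies
\begin{equation}
\int\Pi_s(x-\omega)\,U(\omega+i\eta)\,d\omega\le U(x+i\eta+is),
\label{eq:poisson}
\end{equation}
where $\Pi_s(x)=s/[\pi(x^2+s^2)]$. Since $g\le C\Pi_1$ and $D(i+i\eta)\le Y(i+i\eta)\le1+K$, it follows that
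\begin{equation}
\int gD\,d\omega\le C\quad\text{for all $t$ and $\eta$.}
\label{eq:D}
\end{equation}

\section{Analytical results: Global coupling}
\label{sec:results}

\subsection{The sweep attack}
\label{sec:sweep}

\begin{result}
\label{res:sweep}
Let $K>0$. There is a constant $c_*>0$ such that, for large $N$, some attack achieves
\begin{equation}
|R(t)-c_*\sqrt\epsilon\,|\le C\epsilon
\quad\text{for all } t\ge C/\epsilon .
\label{eq:lower}
\end{equation}
If $e^{2K\tau}<2$, this can be done with the rule~\eqref{eq:gradient} after replacing $\psi_n$ by individual target phases $\vartheta_j(n\tau)$.
\end{result}

The last condition covers the whole subcritical range at the parameters of Ref.~\onlinecite{takemoto}, namely $K_c=1$ and $\tau=0.3$.

The idea is as follows. A field whose frequency drifts at rate $\epsilon$ is resonant at each moment with a band of width $\sqrt\epsilon$. A time of order $1/\epsilon$ is available between sweeps, in which the kicks can move each phase by an amount of order one. Each band can therefore be partly aligned when its turn comes. To make this exact, we prescribe the field, construct phase densities that reproduce it, and track them with kicks.

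\textit{The field.} Choose $\nu_0>0$ such that $g>0$ on $[-\nu_0,\nu_0]$. Let $\eta$ be small, and let $\nu(t)$ be a triangular wave between $-\nu_0$ and $\nu_0$ with slope $\pm\eta$. With $\ramp(x)=\min\{1,\max\{0,x\}\}$ and $0<a\le1$, put
\begin{equation}
F=be^{i\phi},\quad \dot\phi=\nu,\quad
b=a\sqrt\eta\,\ramp(\eta t-1).
\label{eq:field}
\end{equation}
Appendix~\ref{app:sweep} defines $\beta$ for $T=\infty$ and proves, uniformly in $t\ge0$ and real $\omega$, that
\begin{gather}
|\alpha|,\ |\beta|\le Ca,
\label{eq:small}\\
\begin{split}
\int g\alpha\,d\omega&=F\chi_+(\nu)+O(\eta^{3/2}),\\
\int g\beta\,d\omega&=F\chi_-(\nu)+O(\eta^{3/2}).
\end{split}
\label{eq:response}
\end{gather}
The constants are independent of $a$, and
\begin{equation}
\chi_\pm(\nu)=\int_{\mathbb R\pm i\sigma}
\frac{g(\zeta)\,d\zeta}{2i(\nu-\zeta)}.
\end{equation}
The residue theorem gives $\chi_+-\chi_-=\pi g(\nu)$.

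\textit{The densities.} Self-consistency requires an order parameter $F/K$, whereas the forward solution supplies $F\chi_+$. We make up the difference with the backward solution. Define the complex weight
\begin{equation}
\gamma(t)=\ramp(\eta t)\,\frac{1/K-\chi_+(\nu)}{\pi g(\nu)},
\label{eq:gamma}
\end{equation}
which satisfies $|\gamma|\le C$ and $|\dot\gamma|\le C\eta$. At frequency $\omega$, take
\begin{equation}
\begin{split}
\rho(\theta)&=\frac1{2\pi}\Big(1+2\re\sum_{l\ge1}\rho_le^{-il\theta}\Big),\\
\rho_l&=(1+\gamma)\alpha^l-\gamma\beta^l .
\end{split}
\label{eq:density}
\end{equation}
Superpositions of Poisson kernels are familiar~\cite{em}, as is the steering of phase densities~\cite{monga}. The particular feature here is the combination of a forward and a backward solution with a complex weight.

By Eq.~\eqref{eq:small}, we can fix $a$ independently of $\eta$ so that $\sum_{l\ge1}|\rho_l|\le1/4$. Then $\rho$ is a probability density with $\rho\ge1/(4\pi)$, and it is uniform at $t=0$. The ramp in $\gamma$ is complete before $F$ is switched on, so Eq.~\eqref{eq:response} gives
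\begin{equation}
\int g\rho_1\,d\omega=\frac FK+O(\eta^{3/2})
\quad\text{for all }t\ge0 .
\label{eq:self}
\end{equation}

Differentiating Eq.~\eqref{eq:density}, and noting that $\rho_0=1$, we find
\begin{align}
\dot\rho_l&=il\omega\rho_l+\tfrac l2(F\rho_{l-1}-\bar F\rho_{l+1})+S_l,\nonumber\\
S_l&=-l\eta[(1+\gamma)\alpha^l+\gamma\beta^l]+\dot\gamma(\alpha^l-\beta^l).
\end{align}
These are the moment equations of the continuity equation for
\begin{equation}
\begin{split}
\dot\vartheta&=\omega+\im(Fe^{-i\vartheta})+J(\vartheta)/\rho(\vartheta),\\
J(\theta)&=\frac1\pi\re\sum_{l\ge1}\frac{S_l}{il}\,e^{-il\theta}.
\end{split}
\label{eq:reference}
\end{equation}
The series converges geometrically, and $|J/\rho|\le C\eta$. The flow of Eq.~\eqref{eq:reference} consists of circle diffeomorphisms that carry the uniform density to $\rho$. A steering velocity of order $\eta$ thus maintains a field of order $\sqrt\eta$.

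\textit{The finite population.} Cover all but $\eta^2$ of the mass of $g$ by finitely many disjoint intervals, called cells, of length at most $\eta^3$. Let $\hat\omega_j$ be the center of the cell containing $\omega_j$, or $\omega_j$ itself if there is none. Let $\vartheta_j$ solve Eq.~\eqref{eq:reference} at frequency $\hat\omega_j$, with $\vartheta_j(0)=\theta_j(0)$.

Koksma's inequality~\cite{kn} bounds the error of a sample mean by the total variation of the function times the discrepancy of the sample. As functions of the initial phase, $\cos\vartheta(t)$ and $\sin\vartheta(t)$ have total variation $4$ for every $t$. The discrepancy of the initial phases in each cell tends to zero almost surely. Hence the mean of $e^{i\vartheta_j}$ over a cell converges to $\rho_1$ at its center, \textit{uniformly in time}. Cauchy's estimate gives $|\partial_\omega\rho_1|\le C/\eta$, so rounding the frequencies costs $O(\eta^2)$. For large $N$, Eq.~\eqref{eq:self} therefore yields
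\begin{equation}
\sup_{t\ge0}\Big|\frac1N\sum_je^{i\vartheta_j}-\frac FK\Big|\le C\eta^{3/2}.
\label{eq:finite}
\end{equation}
In particular, the $\vartheta_j$ satisfy Eq.~\eqref{eq:model} up to an error of at most $C_1\eta$ in each component, for some constant $C_1$.

\textit{The kicks.} Let $\mathcal E=\max_j|\theta_j-\vartheta_j|$. The vector field of Eq.~\eqref{eq:model} is $2K$-Lipschitz in the maximum norm, so
\begin{equation}
\mathcal E(t)\le e^{2K\tau}[\mathcal E(n\tau)+C_1\eta\tau]
\end{equation}
for $n\tau\le t<(n+1)\tau$. Choose $\eta=\epsilon e^{-2K\tau}/(C_1\tau)$. The kicks $u_{j,n}=\vartheta_j-\theta_j$ are then admissible and keep $\mathcal E\le\epsilon$ forever.

If $e^{2K\tau}<2$, choose instead $\eta=(2e^{-2K\tau}-1)\epsilon/(C_1\tau)$. An error $\mathcal E\le\epsilon$ then grows to at most $2\epsilon$ before the next kick, and the kick $\epsilon\,\sgn[\sin(\vartheta_j-\theta_j)]$ restores $\mathcal E\le\epsilon$.

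In both cases $Z=F/K+O(\epsilon)$ by Eq.~\eqref{eq:finite}. Since $|F|=a\sqrt\eta$ for $t\ge2/\eta$, Result~\ref{res:sweep} follows.

\subsection{Ceiling for all attacks}
\label{sec:ceiling}

\begin{result}
\label{res:ceiling}
Let $0<K<K_c$. For large $N$, every attack, from any initial phases, satisfies
\begin{equation}
\Rrms\le C\sqrt\epsilon .
\end{equation}
\end{result}

Fix an attack and its trajectory, and apply Sec.~\ref{sec:tools} with $F=KZ$. We derive an inequality with two free parameters, $\eta>0$ and an integer $L\ge1$. Below, $o(1)$ denotes an error that vanishes when $T\to\infty$ and then $N\to\infty$, at fixed $\epsilon$, $\eta$ and $L$, uniformly over attacks and initial phases.

We first spread the kicks out in time. Divide time into windows $I=(t_*,t_*+L\tau]$, each containing $L$ kicks. It suffices to consider $T$ that is a multiple of $L\tau$. On $I$, put
\begin{equation}
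\begin{split}
w_j&=\frac1{L\tau}\sum_{n\tau\in I}u_{j,n},\\
\tilde\theta_j&=\theta_j+w_j(t-t_*)-\sum_{t_*<n\tau\le t}u_{j,n}.
\end{split}
\end{equation}
The phase $\tilde\theta_j$ is continuous, also between windows, and $|\tilde\theta_j-\theta_j|\le2L\epsilon$. It moves in the field $F$ with an additional velocity $v_j$, and
\begin{gather}
|v_j|\le|w_j|+2KL\epsilon R,
\label{eq:v}\\
\frac1N\sum_j\re(Fe^{-i\tilde\theta_j})\ge KR^2-2KL\epsilon R .
\label{eq:align}
\end{gather}

By Eq.~\eqref{eq:sum} and Cauchy's estimate, $|\alpha|$, $y(\alpha)$, $Y$ and $D$ are bounded and Lipschitz in $\omega$, with constants depending only on $K$ and $\eta$. The empirical frequency distribution converges almost surely to $g$ in the bounded-Lipschitz metric~\cite{dudley}. We may therefore replace averages of such functions over $j$ by integrals against $g$, at a cost $o(1)$. The sum rule and $g\le g(0)$ give
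\begin{equation}
2\eta\int g\av{y(m)}\,d\omega\le\kappa KR_T^2,\qquad m=\alpha,\beta .
\label{eq:kappa}
\end{equation}

Fix $\delta>0$ with $(1+\delta)\kappa<1$. In Eq.~\eqref{eq:two}, use
\[
|v|\sqrt{YD}\le\delta\eta Y+\frac{v^2D}{4\delta\eta},
\]
and average over oscillators and time. The term $\dot V_2$ contributes $o(1)$, so
\begin{align}
KR_T^2-2KL\epsilon R_T\le{}&(1+\delta)(\eta+\kappa KR_T^2)\nonumber\\
&+\frac{E}{4\delta\eta}+o(1),
\end{align}
where $E=N^{-1}\sum_j\av{v_j^2D(\omega_j+i\eta)}$. Absorbing the terms in $R_T$ into the left side gives
\begin{equation}
R_T^2\le C\Big(\eta+L^2\epsilon^2+\frac E\eta\Big)+o(1).
\label{eq:master}
\end{equation}

Now take $L=1$ and $\eta=\epsilon$. Equation~\eqref{eq:v} gives $|v_j|\le C\epsilon$, and Eq.~\eqref{eq:D} gives $E\le C\epsilon^2+o(1)$. Thus $R_T^2\le C\epsilon+o(1)$, which proves Result~\ref{res:ceiling}.

\subsection{Comparison with the gradient rule}
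\label{sec:gradient}

The linear law of Ref.~\onlinecite{takemoto} rests on a closure assumption. To separate the gradient rule from the optimum rigorously, we bound it directly.

\begin{result}
\label{res:gradient}
Let $0<K<K_c$. For large $N$, any initial phases and any sequence of common targets $\psi_n$, the rule~\eqref{eq:gradient} satisfies
\begin{equation}
\Rrms\le C\epsilon^{3/5}[\log(1/\epsilon)]^{2/5}.
\end{equation}
\end{result}

The reason is that a common target cannot resonate with many frequencies at once. For most oscillators, the kicks in a long window nearly cancel.

The discrepancy of $L$ points on the circle is the supremum, over arcs, of the absolute difference between the fraction of points in the arc and its normalized length. It is invariant under rotation, and it changes by at most $x$ if each point moves by at most $x$. Take $L\ge2$. For a window $I$, let $W(\omega)$ be the discrepancy of the points $\psi_n-\omega n\tau$ with $n\tau\in I$. Then $W\le1$, and $W$ is $L\tau$-Lipschitz and $2\pi/\tau$-periodic.

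Within the window, $\theta_j$ departs from free rotation by at most $\Lambda=L\epsilon+K\int_IR\,dt$. The sum of the signs in Eq.~\eqref{eq:gradient} is the difference of the counts in two half-circles. Hence
\begin{equation}
|w_j|\le\frac{2\epsilon}\tau\,[W(\omega_j)+\Lambda].
\label{eq:w}
\end{equation}
The Cauchy--Schwarz inequality gives $\av{\Lambda^2}\le CL^2(\epsilon^2+R_T^2)$.

The Erd\H{o}s--Tur\'an inequality~\cite{kn} states that
\begin{equation}
W(\omega)\le\frac CL+C\sum_{l=1}^L\frac1l
\Big|\frac1L\sum_{n\tau\in I}e^{il(\psi_n-\omega n\tau)}\Big| .
\end{equation}
By orthogonality, each normalized exponential sum has mean square $1/L$ over a period in $\omega$, whatever the $\psi_n$ are. The periodization of $\Pi_1$ is bounded, so Minkowski's inequality gives
\begin{equation}
\int\Pi_1W^2\,d\omega\le CL^{-1}\log^2L .
\label{eq:W}
\end{equation}

We need this estimate with the weight $D$. Put $s=L^{-2}$. For $|x-\omega|\le s$,
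\[
g(\omega)W(\omega)^2\le G(x):=C\,\Pi_1(x)\,[W(x)^2+L^{-2}].
\]
The kernel $\Pi_s$ has half its mass in $[-s,s]$, so $gW^2\le2\,\Pi_s*G$. Equation~\eqref{eq:poisson} and $D\le Y$ then give
\begin{equation}
\int gW^2D\,d\omega\le2\int G(x)\,Y(x+i\eta+is)\,dx .
\end{equation}
Write $Y=1+(Y-1)$. We bound the first part by Eq.~\eqref{eq:W}, and the second by $G\le C$ and the sum rule at height $\eta+s\ge L^{-2}$. The result is
\begin{equation}
\Big\langle\int gW^2D\,d\omega\Big\rangle_T
\le C\big(L^{-1}\log^2L+L^2R_T^2\big).
\end{equation}

The function $W^2D$ is also bounded and Lipschitz in $\omega$, uniformly over windows and attacks. Combining the last bound with Eqs.~\eqref{eq:D}, \eqref{eq:v} and \eqref{eq:w}, we obtain
\begin{equation}
E\le C\epsilon^2\big[L^{-1}\log^2L+L^2(\epsilon^2+R_T^2)\big]+o(1).
\end{equation}
Insert this into Eq.~\eqref{eq:master} with $\eta=ML^2\epsilon^2$. For a sufficiently large constant $M$, the term in $R_T^2$ is absorbed, leaving
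\begin{equation}
R_T^2\le C\big(L^2\epsilon^2+L^{-3}\log^2L\big)+o(1).
\end{equation}
The choice $L=\lceil[\epsilon^{-1}\log(1/\epsilon)]^{2/5}\rceil$ proves Result~\ref{res:gradient}.

\subsection{Steady states}

At a fixed point of the hybrid map of Ref.~\onlinecite{takemoto}, the order parameter repeats from one cycle to the next. No attack with this behavior comes close to the optimum, even if it uses individual targets. We allow a uniform rotation and a small defect, since a finite population fluctuates.

\begin{result}
\label{res:steady}
Let $0<K<K_c$. There is $\epsilon'>0$, depending on $\epsilon$, $g$, $K$ and $\tau$ but not on $N$, with the following property for large $N$. If an attacked trajectory satisfies
\begin{equation}
\limsup_{T\to\infty}\av{|Z(t+\tau)-e^{i\Omega\tau}Z(t)|}\le\epsilon'
\end{equation}
for some real $\Omega$, then $\Rrms\le C\epsilon\log(1/\epsilon)$.
\end{result}

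Take $L=1$ and $\eta=M\epsilon$, with the constant $M$ so large that $|v_j|\le\delta\eta$. Averaging Eq.~\eqref{eq:one}, and using Eqs.~\eqref{eq:align} and \eqref{eq:kappa}, gives
\begin{equation}
R_T^2\le C\epsilon\Big(R_T+\int g\av{|\alpha|}\,d\omega\Big)+o(1).
\label{eq:band}
\end{equation}

The function $\tilde m(t)=e^{-i\Omega\tau}\alpha(t+\tau)$ solves Eq.~\eqref{eq:riccati} with the field $e^{-i\Omega\tau}F(t+\tau)$. Its residual for the field $F$ is therefore at most $K|Z(t+\tau)-e^{i\Omega\tau}Z(t)|$ in modulus. By Eq.~\eqref{eq:sum}, $|\tilde m|\le r_0<1$ with $r_0$ depending only on $K/\eta$. For sufficiently small $\epsilon'$ and large $T$, Eq.~\eqref{eq:stable} thus gives
\[
\av{|\alpha(t+\tau)-e^{i\Omega\tau}\alpha(t)|}\le\epsilon
\]
for all $\omega$. On the other hand, integrating Eq.~\eqref{eq:riccati} over one cycle gives
\[
|\alpha(t+\tau)-e^{i\omega\tau}\alpha(t)|\le\eta\tau+K\int_t^{t+\tau}R\,ds .
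\]
Comparing the two, we find for large $T$ that
\begin{equation}
\av{|\alpha|}\le\min\Big\{1,\ \frac{C(\epsilon+R_T)}{|e^{i(\omega-\Omega)\tau}-1|}\Big\}.
\end{equation}
The periodization of $g$ is bounded, so the integral in Eq.~\eqref{eq:band} is at most $C(\epsilon+R_T)\log(1/\epsilon)$. Solving the resulting quadratic inequality for $R_T$ proves Result~\ref{res:steady}.

\section{Extension to annealed networks}

Let the degrees $k_j$ be drawn from a distribution $P(k)$ on a finite set of positive integers, independently of each other and of the frequencies and phases. The annealed model is
\begin{equation}
\dot\theta_j=\omega_j+Kk_j\im(He^{-i\theta_j}),\quad
H=\frac{\sum_jk_je^{i\theta_j}}{\sum_jk_j}.
\label{eq:annealed}
\end{equation}

\begin{result}
Results~\ref{res:sweep}--\ref{res:steady} hold for Eq.~\eqref{eq:annealed} with $Z$ replaced by $H$, $R$ by $|H|$, and
\begin{equation}
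K_c=\frac{2\langle k\rangle}{\pi g(0)\langle k^2\rangle}.
\end{equation}
The constants now also depend on $P$, and the condition for sign kicks becomes $e^{2Kk_{\max}\tau}<2$.
\end{result}

For the upper bounds, apply Sec.~\ref{sec:tools} to each degree class with its own field $F_k=kKH$, which is bounded by $Kk_{\max}$. The leading term in Eq.~\eqref{eq:align} becomes $K\langle k\rangle|H|^2+o(1)$. After averaging over $P$, the right side of Eq.~\eqref{eq:kappa} becomes
\[
\tfrac\pi2\,g(0)K^2\langle k^2\rangle\av{|H|^2}
=\kappa K\langle k\rangle\av{|H|^2}.
\]
The ratio of these two terms is again $\kappa$. This is the only place where a precise constant is needed, and the other estimates apply to each class separately.

For the attack, use the field $kF$ in class $k$, with $F$ from Eq.~\eqref{eq:field} and $ak_{\max}$ sufficiently small. In Eq.~\eqref{eq:gamma}, replace $1/K$ by $\langle k\rangle/(K\langle k^2\rangle)$. Class $k$ then has order parameter $kF\langle k\rangle/(K\langle k^2\rangle)+O(\eta^{3/2})$. Its mean with weights $kP(k)/\langle k\rangle$ is $F/K+O(\eta^{3/2})$, as required by Eq.~\eqref{eq:self}. We form cells within each class and track the targets as before, with Lipschitz constant $2Kk_{\max}$.

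\section{Conclusion}

At fixed $0<K<K_c$, the synchronization that small kicks of size $\epsilon$ can sustain in a large Kuramoto population is of order $\sqrt\epsilon$. A frequency sweep attains this order at every instant after a transient, and no attack exceeds it in long-time root mean square. The gradient rule loses at least a factor $\epsilon^{-1/10}$, and steady states at least a factor $\epsilon^{-1/2}$, up to constants and logarithms. A robustness estimate based on gradient kicks or on fixed points therefore has the wrong exponent.

Several questions remain open. The constants in Results~\ref{res:sweep} and \ref{res:ceiling} do not match, and the upper bounds do not cover $K=K_c$. We do not expect the exponent $3/5$ to be sharp, since the hybrid map predicts $1$. Result~\ref{res:steady} gives that exponent as an upper bound, up to a logarithm, whenever the gradient rule reaches a steady state. Our statements are asymptotic: we have not estimated the required $N$ or run simulations, so we make no claim about which attack is stronger at values such as $\epsilon=0.05$ and $N=1000$. Quenched networks and unbounded degree distributions also lie outside the present analysis.

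\begin{thebibliography}{99}
\bibitem{nagahama} Y. Nagahama, K. Miyazato, and K. Takemoto, ``Adversarial control of synchronization in complex oscillator networks,'' arXiv:2506.02403 (2025).
\bibitem{takemoto} K. Takemoto, ``Analytical foundation for adversarial synchronization control in oscillator networks,'' arXiv:2605.14492 (2026).
\bibitem{oa} E. Ott and T. M. Antonsen, ``Low dimensional behavior of large systems of globally coupled oscillators,'' Chaos \textbf{18}, 037113 (2008).
\bibitem{okeeffe} K. P. O'Keeffe, ``Learning to synchronize in minimum time,'' arXiv:2608.10354 (2026).
\bibitem{dietert} H. Dietert, ``Stability and bifurcation for the Kuramoto model,'' J. Math. Pures Appl. \textbf{105}, 451 (2016).
\bibitem{fgg} B. Fernandez, D. G\'erard-Varet, and G. Giacomin, ``Landau damping in the Kuramoto model,'' Ann. Henri Poincar\'e \textbf{17}, 1793 (2016).
\bibitem{echo} E. Ott, J. H. Platig, T. M. Antonsen, and M. Girvan, ``Echo phenomena in large systems of coupled oscillators,'' Chaos \textbf{18}, 037115 (2008).
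\bibitem{mms} S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, ``Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action,'' Chaos \textbf{19}, 043104 (2009).
\bibitem{cem} B. Chen, J. R. Engelbrecht, and R. Mirollo, ``Hyperbolic geometry of Kuramoto oscillator networks,'' J. Phys. A \textbf{50}, 355101 (2017).
\bibitem{ft} L. D. Faddeev and L. A. Takhtajan, \textit{Hamiltonian Methods in the Theory of Solitons} (Springer, 1987).
\bibitem{kotani} S. Kotani, ``Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schr\"odinger operators,'' in \textit{Stochastic Analysis} (North-Holland, 1984), p.~225.
\bibitem{em} J. R. Engelbrecht and R. Mirollo, ``Is the Ott--Antonsen manifold attracting?'' arXiv:2002.07827 (2020).
\bibitem{monga} B. Monga and J. Moehlis, ``Phase distribution control of a population of oscillators,'' arXiv:1811.10562 (2018).
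\bibitem{kn} L. Kuipers and H. Niederreiter, \textit{Uniform Distribution of Sequences} (Wiley, 1974), Chap.~2.
\bibitem{dudley} R. M. Dudley, \textit{Real Analysis and Probability} (Cambridge University Press, 2002), Secs.~11.3 and 11.4.
\bibitem{bh} M. R. Bridson and A. Haefliger, \textit{Metric Spaces of Non-Positive Curvature} (Springer, 1999), Chaps.~II.2 and II.8.
\end{thebibliography}

\appendix

\section{Derivation of the Sum Rule}
\label{app:sum}

For $\zeta=\omega+i\eta$ and $y=y(\alpha)$, Eq.~\eqref{eq:riccati} gives
\begin{equation}
\frac{d}{dt}\log(1+y)=-2\eta y+\re(\bar F\alpha).
\end{equation}
Hence $y\le K/(2\eta)$. The solution exists on the whole time interval and depends holomorphically on $\zeta$. Moreover,
\begin{equation}
U(\zeta):=\re\int_0^T\bar F\alpha\,dt\ge2\eta\int_0^Ty\,dt
\label{eq:U}
\end{equation}
is nonnegative and harmonic. At $\zeta=is$,
\[
\alpha(t)=\frac12\int_0^te^{-s(t-t')}(F-\bar F\alpha^2)(t')\,dt'.
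\]
Thus $|\alpha|\le K/s$, and $2s\alpha\to F$ boundedly and almost everywhere as $s\to\infty$. It follows that $sU(is)\to\frac12\int_0^T|F|^2dt$.

Multiply Eq.~\eqref{eq:poisson} at $x=0$ by $\pi s$ and let $s\to\infty$. Monotone convergence gives
\[
\int U(\omega+i\eta)\,d\omega\le\frac\pi2\int_0^T|F|^2dt .
\]
Together with Eq.~\eqref{eq:U}, this proves Eq.~\eqref{eq:sum} for $\alpha$. The function $\beta(\zeta,T-t)$ is the forward solution for the frequency $-\zeta$ and the field $-F(T-t)$, so the same bounds hold for $\beta$.

\section{Stability and Alignment Inequalities}
\label{app:geometry}

We view Eq.~\eqref{eq:riccati} at $\zeta=\omega\pm i\eta$ as the M\"obius flow at frequency $\omega$ plus an additional velocity $\mp\eta m$.

\textit{Stability.} The pseudohyperbolic distance $p=|\alpha-\tilde m|/|1-q|$, where $q=\alpha\overline{\tilde m}$, is preserved by the M\"obius flow. The additional velocities contribute
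\[
-\eta p\,\re\frac{1+q}{1-q}\le-\eta p\,\frac{1-r_0}{1+r_0}
\]
to $\dot p$, and the residual contributes at most $|r|/(1-r_0^2)$. Since $p(0)=|\tilde m(0)|$ and $|\alpha-\tilde m|\le2p$, integration gives Eq.~\eqref{eq:stable}. Time reversal gives the statement for $\beta$.

\textit{Alignment.} Let $d$ be the distance for the hyperbolic metric $2|dm|/(1-|m|^2)$, and put $d_m=d(0,m)$. Then
\[
\cosh d_m=1+2y(m),\qquad \sinh d_m=\frac{2|m|}{1-|m|^2}.
\]
The Busemann function
\begin{equation}
B(m,\theta)=\log\frac{|e^{i\theta}-m|^2}{1-|m|^2}
\end{equation}
is $1$-Lipschitz in $m$ for $d$~\cite{bh}, and $|B|\le d_m$. From
\[
e^B=\cosh d_m-\sinh d_m\cos(\theta-\arg m)
\]
we obtain $|\partial_\theta B|\le\sinh d_m$. A disk automorphism $\Phi$, applied to both $m$ and $e^{i\theta}$, adds $\log|\Phi'(e^{i\theta})|$ to $B$. The M\"obius flow therefore changes $B$ at the rate
\[
\partial_\theta\im(Fe^{-i\theta})=-\re(Fe^{-i\theta}).
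\]

Take $V_1=B(\alpha,\theta)$. The additional velocity of $\alpha$ has hyperbolic length $\eta\sinh d_\alpha$. Hence
\[
\re(Fe^{-i\theta})+\dot V_1\le(\eta+|v|)\sinh d_\alpha .
\]
Since $\sinh d_\alpha=2y(\alpha)+2|\alpha|/(1+|\alpha|)$, this proves Eq.~\eqref{eq:one}.

Take $V_2=B(\mu,\theta)$, where $\mu$ is the hyperbolic midpoint of $\alpha$ and $\beta$. The midpoint depends smoothly on the endpoints and commutes with isometries. By convexity of the hyperbolic distance~\cite{bh}, its speed is at most the mean of their speeds. The additional velocity of $\mu$ thus has length at most
\[
\tfrac\eta2(\sinh d_\alpha+\sinh d_\beta)
\le\tfrac\eta2(\cosh d_\alpha+\cosh d_\beta)=\eta Y .
\]
Consequently,
\begin{equation}
\re(Fe^{-i\theta})+\dot V_2\le\eta Y+|v|\cosh d_\mu .
\label{eq:mid}
\end{equation}
To evaluate the last term, note that
\[
Y=\frac{1-|\alpha\beta|^2}{(1-|\alpha|^2)(1-|\beta|^2)},\qquad
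D=\frac{1-|\alpha\beta|^2}{|1-\alpha\bar\beta|^2}.
\]
The distance formula then gives
\[
\cosh^2\frac{d(\alpha,\beta)}2
=\frac{|1-\alpha\bar\beta|^2}{(1-|\alpha|^2)(1-|\beta|^2)}=\frac YD ,
\]
so $D\le Y$. Adding the hyperbolic cosine laws at $\mu$ for the triangles $0\mu\alpha$ and $0\mu\beta$ yields
\begin{equation}
\cosh d_\mu=\frac{\cosh d_\alpha+\cosh d_\beta}{2\cosh[d(\alpha,\beta)/2]}=\sqrt{YD}.
\end{equation}
Substitution into Eq.~\eqref{eq:mid} proves Eq.~\eqref{eq:two}. Finally, $\cosh d_\alpha$ and $\cosh d_\mu$ are at most $1+K/\eta$ by Eq.~\eqref{eq:sum}, which bounds $V_1$ and $V_2$.

\section{Response to the Swept Field}
\label{app:sweep}

Let $F$ be given by Eq.~\eqref{eq:field}, with $\eta$ small enough that $|F|\le K$. The backward solutions with terminal time $T$ are bounded and holomorphic in $\zeta$, and locally equi-Lipschitz in $t$. A subsequence therefore converges locally uniformly as $T\to\infty$. We call the limit $\beta$. It is holomorphic in $\zeta$, solves Eq.~\eqref{eq:riccati}, and satisfies the backward form of Eq.~\eqref{eq:stable} with an integral over $[t,\infty)$ and no boundary term.

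\textit{Near the real axis.} For $\zeta=\omega\pm i\eta$, put $x=\omega-\nu(t)$ and
\begin{equation}
\tilde m=e^{i\phi}h,\qquad h=\frac{ibx}{2(x^2+\eta)} .
\end{equation}
Then $|h|\le a/4$ and $\tilde m(0)=0$. The residual is given by
\[
e^{-i\phi}r=\dot h\pm\eta h-\frac{b\eta}{2(x^2+\eta)}+\frac b2h^2 .
\]
Using $b\le a\sqrt\eta$, $|\dot b|\le a\eta^{3/2}$ and $|\dot x|=\eta$, we obtain
\begin{equation}
|r|\le a\Big(\frac{2\eta^{3/2}}{x^2+\eta}+\eta\Big).
\end{equation}
A full monotone leg of $\nu$ lasts $2\nu_0/\eta$. Changing variables from $t$ to $x$ shows that the integral of $|r|$ over a leg is at most $a(2\pi+2\nu_0)$. The weight in Eq.~\eqref{eq:stable} decreases by the fixed factor $e^{-2c_0\nu_0}$ per leg. Summing the geometric series proves Eq.~\eqref{eq:small}.

\textit{Away from the real axis.} For $\zeta\in\mathbb R\pm i\sigma$, take
\begin{equation}
\tilde m=\frac{F}{2i(\nu-\zeta)}=O(\sqrt\eta).
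\end{equation}
We have $i(\nu-\zeta)\tilde m=F/2$ and $\tilde m(0)=0$. Each of $\dot{\tilde m}-i\nu\tilde m$, $\eta\tilde m$ and $\bar F\tilde m^2$ is $O(\eta^{3/2})$, uniformly in $\zeta$ and $t$. So is the residual at frequency $\zeta\pm i\eta$. The damping in Eq.~\eqref{eq:stable} is now at least $\sigma$, and hence
\begin{align*}
\alpha(\zeta+i\eta,t)&=\tilde m+O(\eta^{3/2}),\quad \zeta\in\mathbb R+i\sigma,\\
\beta(\zeta-i\eta,t)&=\tilde m+O(\eta^{3/2}),\quad \zeta\in\mathbb R-i\sigma .
\end{align*}
By the assumptions on $g$, the contours in $\int g\alpha\,d\omega$ and $\int g\beta\,d\omega$ can be moved to $\mathbb R+i\sigma$ and $\mathbb R-i\sigma$, respectively. Inserting the two expansions gives Eq.~\eqref{eq:response}.

\end{document}
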